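\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{setting}{Setting}[section]
\newtheorem{assumptions}[setting]{Assumptions}
\newtheorem{remark}[setting]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[setting]{Theorem}
\newtheorem{lemma}[setting]{Lemma}
\newtheorem{proposition}[setting]{Proposition}
\newtheorem{corollary}[setting]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}

\title{A Dimension-Free Moment Inequality for Variational Monte Carlo\\[0.2em]
\large Sharp Tail Bounds for Arbitrary Nodal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
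\maketitle

\begin{abstract}
Variational Monte Carlo (VMC) averages quotients such as the local energy $\cH\psi/\psi$, which blow up on the nodal set of $\psi$. Grohs and Nobile showed that these quotients are generically heavy-tailed. They also bounded the low moments of the gradient estimator, with non-effective constants, for truncated analytic ans\"atze without cusps. We show that the tails can be controlled without any information on the nodal set. Our main result is the inequality
$$\int_{\R^d}\Big|\frac{\Delta\psi}{\psi}\Big|^q|\psi|^2\le C_q\,\langle\psi,(-\Delta)^q\psi\rangle,\qquad 2\le q<\tfrac52,$$
for every $\psi\in H^q(\R^d)$, with $C_q$ independent of $d$. The range of $q$ is sharp. For molecules it implies that the $q$-th moment of the local energy is dominated by the $q$-th quantum mechanical moment of the energy, plus a polynomial in the size of the molecule. A companion estimate bounds the gradient estimator up to the sharp order $5/4$. Both results hold on the whole space and allow Coulomb cusps, and they apply to FermiNet at every admissible parameter. We deduce finite-sample guarantees for the usual error bars and high-probability convergence of unclipped stochastic reconfiguration.
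\end{abstract}

\section{Introduction}
\subsection{Motivation}
Let $\cH=-\Delta+\cV$ be the Hamiltonian of $N$ electrons in the field of nuclei of total charge $Z$. VMC approximates its ground state by minimizing $L(\theta)=\langle\cH\psi_\theta,\psi_\theta\rangle/\|\psi_\theta\|^2$ over a family of real wave functions, today often a neural network \cite{pfau,spencer}. If $X$ has density proportional to $|\psi_\theta|^2$ and
$$E_\theta:=\frac{\cH\psi_\theta(X)}{\psi_\theta(X)},\qquad W_\theta:=\frac{\nabla_\theta\psi_\theta(X)}{\psi_\theta(X)},$$
then $L(\theta)=\E[E_\theta]$ and $\nabla L(\theta)=2\operatorname{Cov}(E_\theta,W_\theta)$. Energies, error bars and parameter updates are all computed from empirical averages of these variables.

Hilbert space arguments give a second moment for $E_\theta$ and a first moment for $E_\theta W_\theta$. These are precisely the orders at which the central limit theorem and the law of large numbers hold without any rate. Finite-sample guarantees need more, and any higher moment involves a negative power of $|\psi_\theta|$. Antisymmetry forces $\psi_\theta$ to vanish on hypersurfaces in $\R^{3N}$, about which almost nothing is known for a trained network.

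Grohs and Nobile \cite{GN} made this difficulty rigorous. They proved that $\E|E_\theta|^3=\E|E_\theta W_\theta|^{3/2}=\infty$ for generic Slater--Jastrow wave functions. In the positive direction, they bounded the gradient moments of order $p<5/4$ when $\psi_\theta$ is a real-analytic function times a compactly supported cutoff. Their proof describes the nodal set by Weierstrass preparation and concludes by compactness. It therefore excludes cusps and unbounded supports, two features of molecular ans\"atze which they leave as open problems. It also gives no control of the constants, which could grow arbitrarily fast with $N$ or with the complexity of the nodal set.

The basic question thus remains. Can the tails of the VMC estimators be bounded by physical quantities alone, for all wave functions, and without a curse of dimension?

\subsection{Contributions}
We answer this question affirmatively. Throughout, $\zeta:=N(N+Z)$.

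\subsubsection{Moments of the Local Energy}
A normalized state $\psi$ carries two energy distributions. One is the law of the local energy $E_\psi$, which VMC samples. The other is the spectral measure of $\cH$, which describes an actual measurement. Their first two moments agree. We prove that the second distribution controls the first up to order $5/2$, and no further.

\begin{theorem}[Colloquial Version of Theorems \ref{thm:main} and \ref{thm:coulomb}]\label{thm:intro1}
For every $2<q<5/2$ there is a constant $C_q$, depending on $q$ only, such that in every dimension $d$
\begin{equation}\label{eq:intro}
\int_{\R^d}|\Delta\psi|^q|\psi|^{2-q}\le C_q\,\langle\psi,(-\Delta)^q\psi\rangle ,
\end{equation}
and such that for every molecule and every normalized wave function
$$\E|E_\psi|^q\le C_q\big(\langle\psi,|\cH|^q\psi\rangle+\zeta^{2q}\big).$$
For $q=5/2$ both bounds fail, even for Slater determinants in $C_c^\infty$.
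\end{theorem}

\begin{remark}
The function $\psi$ may vanish to infinite order, or on a set of positive measure, and it need not be continuous. The result is also not a general property of self-adjoint operators. For $\cH=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\psi=(\sqrt{1-\varepsilon^2},\varepsilon)$, one has $\langle\psi,|\cH|^q\psi\rangle=1$, whereas $\E|E_\psi|^q\sim\varepsilon^{2-q}\to\infty$ for every $q>2$.
\end{remark}

The proof never locates the zeros of $\psi$. On a line, the set $\{|u''|>t|u|\}$ is short wherever $u''$ is roughly constant, and each change of $u''$ can be charged to its quadratic variation. The identity $\Delta=\E(g\cdot\nabla)^2$, with $g$ a standard Gaussian vector, lifts this estimate to $\R^d$ at no cost in $d$. A nonlinear interpolation argument then gives \eqref{eq:intro}.

\subsubsection{Moments of the Gradient Estimator}
H\"older's inequality and Theorem \ref{thm:intro1} already bound $\E|E_\theta W_\theta|^p$ for $p<10/9$. Two further derivatives, weighted so as to allow cusps, give the optimal range.

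\begin{theorem}[Colloquial Version of Theorem \ref{thm:grad} and Corollary \ref{cor:nets}]
For $1<p<5/4$ and $\|\psi_\theta\|=1$,
$$\big(\E|E_\theta W_\theta|^p\big)^{1/p}\le C_p\,\zeta\,(1+[\psi_\theta]_2)\,\|\nabla_\theta\psi_\theta\|_{H^1},$$
where $[\psi]_2$ is a weighted $L^2$ norm of second and fourth derivatives in a single coordinate. For FermiNet and Slater--Jastrow wave functions on $\R^{3N}$, the right-hand side is bounded on compact sets of admissible parameters. On such sets, with $\sigma_\theta^2:=\operatorname{Var}E_\theta$ and any $\varepsilon>0$,
$$\E|(E_\theta-L(\theta))W_\theta|^p=O\big(\sigma_\theta^{2-p-\varepsilon}\big).$$
\end{theorem}

This settles the questions on cusps and global support raised in \cite[Section 1.2.2]{GN}. It also shows that neither analyticity nor the absence of flat zeros is needed. The last estimate is a zero-variance principle for an estimator whose variance is typically infinite.

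\subsubsection{Robustness of the Standard Algorithms}
The moment bounds yield guarantees for VMC with its usual estimators. Confidence intervals for the energy have coverage error $O(n^{-1/4+\varepsilon})$ for $n$ independent samples (Corollary \ref{cor:bars}). Gradient descent and stochastic reconfiguration, without any clipping, reach approximate stationary points with high probability (Theorem \ref{thm:opt}). The number of samples is polynomial in $N$, $Z$ and Sobolev norms of the ansatz (Corollary \ref{cor:opt}).

\begin{remark}
As in \cite{GN}, the optimization results concern stationary points and assume samples with the exact marginal law, although we allow them to be correlated. We do not bound mixing times. The Sobolev norms are properties of the chosen ansatz, and we do not claim that they are small for all network weights.
\end{remark}

\subsection{Related Work}
Trail \cite{trail} derived the tail of the local energy near a simple node by asymptotic expansion; see \cite{bressanini} for a recent historical account. The closest work to ours is \cite{GN}, where the threshold $5/4$ and the extremal role of double zeros were found. The convergence analyses in \cite{abrahamsen,wangliu} assume fourth moments, which by \cite{GN} are generically infinite. Other works reduce the tails by changing the estimator or the sampling law \cite{linteau,wan}, whereas we study the unchanged ones.

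In analysis, first-order relatives of \eqref{eq:intro}, involving $|\nabla u|^a|u|^{-b}$, arise in the regularity theory of roots and fractional powers \cite{lionsvillani,ghisi,mironescu}. Using $p$-variation and Besov spaces to estimate nonlinear expressions is an idea from the theory of superposition operators \cite{bourdaud}. Two of our ingredients are classical. Lemma \ref{lem:sublevel} is a sublevel set estimate of van der Corput type \cite{ccw}, and Lemma \ref{lem:peetre} underlies Peetre's embedding of $B^{1/2}_{2,1}(\R)$ into the functions of bounded $2$-variation \cite{peetre}. We are not aware of an earlier proof of \eqref{eq:intro}, even with a constant depending on $d$.

For general objectives with heavy-tailed noise, plain SGD is analyzed in \cite{fhl} and normalized SGD in \cite{hfh}. The exponents in Theorem \ref{thm:opt} are the ones found there. Our version allows a preconditioner computed from the current batch, as stochastic reconfiguration \cite{sorella} requires.

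\subsection{Notation}
Functions are complex-valued unless stated otherwise. We write $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure, $\|\cdot\|_J$ for the norm of $L^2(J)$, and $\|Y\|_p:=(\E|Y|^p)^{1/p}$ for a random variable $Y$. We put $T:=-\Delta$ and $a_+:=\max\{a,0\}$. An integrand containing a negative power of a function is set to zero where that function vanishes. The letter $C$ denotes constants that depend only on their subscripts.

\subsection{Outline}
Section \ref{sec:energy} treats the local energy. Section \ref{sec:grad} treats the gradient estimator, neural ans\"atze and sharpness. Section \ref{sec:opt} contains the statistical and algorithmic consequences.

\section{Moments of the Local Energy}\label{sec:energy}
\subsection{Formulation of the Main Results}
For $\psi\in L^2(\R^d)$ and $j\in\mathbb Z$, let $\psi_j$ be the function whose Fourier transform is the restriction of $\hat\psi$ to $\{2^{j-1}<|\xi|\le2^j\}$.

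\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every $d\in\N$.
\begin{itemize}
\item[(i)] For $2<q<5/2$ and $\psi\in H^q(\R^d)$,
$$\int_{\R^d}|\Delta\psi|^q|\psi|^{2-q}\le\frac{C}{(5-2q)^2}\,\|T^{q/2}\psi\|^2 .$$
\item[(ii)] For $t>0$ and $\psi\in H^2(\R^d)$,
$$\int_{\{|\Delta\psi|>t|\psi|\}}|\psi|^2\le C\,t^{-5/2}\Big(\sum_{j\in\mathbb Z}2^{5j/2}\|\psi_j\|\Big)^2 .$$
\end{itemize}
\end{theorem}

\begin{setting}[Molecular Hamiltonian]\label{set:H}
Consider $N$ electrons and finitely many nuclei with positions $R_I\in\R^3$ and charges $Z_I\in\N$. Put $Z:=\sum_IZ_I$ and $\zeta:=N(N+Z)$. The operator
$$\cH:=T+\cV,\qquad \cV(\x):=\sum_{i<j}\frac1{|x_i-x_j|}-\sum_{i,I}\frac{Z_I}{|x_i-R_I|},$$
is self-adjoint on $H^2(\R^{3N})$. Let $\Sigma$ be the set on which one of these denominators vanishes. For $\psi\in H^2(\R^{3N})$ with $\|\psi\|=1$, let $X\sim|\psi|^2$ and $E_\psi:=\cH\psi(X)/\psi(X)$. For a self-adjoint operator $A\ge0$ we write $\langle A\rangle:=\|A^{1/2}\psi\|^2\in[0,\infty]$. No symmetry is imposed on $\psi$, so all spin assignments are covered.
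\end{setting}

\begin{theorem}\label{thm:coulomb}
Assume Setting \ref{set:H}, let $2<q<5/2$, and put $K_q(\psi):=\langle T^q\rangle^{1/q}+\zeta^2$. Then
$$\|E_\psi\|_q\le C_qK_q(\psi)\qquad\text{and}\qquad K_q(\psi)\le C_q\big(\langle|\cH|^q\rangle^{1/q}+\zeta^2\big).$$
\end{theorem}

\subsection{Proof of the Main Results}
We work with the functional
$$\cN_t(\psi):=\big\|(|\Delta\psi|-t|\psi|)_+\big\|,\qquad t>0 .$$
It measures the tail of $\Delta\psi/\psi$ without dividing by $\psi$. Unlike the moments, it is stable under perturbations:
\begin{equation}\label{eq:lip}
\cN_t(\psi+\varphi)\le\cN_t(\psi)+\|\Delta\varphi\|+t\|\varphi\| .
\end{equation}
We first estimate it in one dimension.

\begin{lemma}\label{lem:sublevel}
Let $J$ be an interval, $u\in C^2(J)$ and $z\in\C\setminus\{0\}$. If $|u''-z|\le|z|/2$ on $J$, then for every $t>0$
$$\big|\{x\in J:\ |u''(x)|>t|u(x)|\}\big|\le7t^{-1/2}.$$
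\end{lemma}
\begin{proof}
The function $v:=\operatorname{Re}(u/z)$ satisfies $v''\ge1/2$ on $J$, and $|v|\le3/(2t)$ on the set in question. Split $J$ into at most two intervals on which $v$ is monotone. If $x,y$ lie in the same one, then $|v(x)-v(y)|\ge(x-y)^2/4$. The set therefore meets each of them in a set of diameter at most $(12/t)^{1/2}$.
\end{proof}

The \emph{$2$-variation} of $f:\R\to\C$ is the seminorm
$$v_2(f):=\sup\Big(\sum_k|f(y_k)-f(x_k)|^2\Big)^{1/2},$$
where the supremum runs over finite families of non-overlapping intervals $[x_k,y_k]$. The next lemma is the core of the argument.

\begin{lemma}\label{lem:stopping}
If $u\in C^2(\R)$ and $u''(x)\to0$ as $x\to\infty$, then
$$\int_\R(|u''|-t|u|)_+^2\le63\,t^{-1/2}\,v_2(u'')^2 .$$
\end{lemma}
\begin{proof}
Write $f:=u''$. It suffices to bound the integral over a compact set $K\subset\{f\ne0\}$. Let $x_1:=\min K$. Given $x_k$, let $y_k$ be the first point to the right of $x_k$ with
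$$|f(y_k)-f(x_k)|=|f(x_k)|/2 .$$
It exists because $f$ tends to zero. If $K$ meets $[y_k,\infty)$, let $x_{k+1}$ be the smallest point of the intersection, and otherwise stop. The function $f$ is uniformly continuous on $[x_1,\infty)$ and bounded away from zero on $K$. Hence the lengths $y_k-x_k$ are bounded below, and we obtain finitely many non-overlapping intervals that cover $K$.

On $[x_k,y_k]$ we have $|f|\le\frac32|f(x_k)|$, and Lemma \ref{lem:sublevel} applies with $z=f(x_k)$. Thus
$$\int_{x_k}^{y_k}(|f|-t|u|)_+^2\le7t^{-1/2}\cdot\tfrac94|f(x_k)|^2=63\,t^{-1/2}|f(y_k)-f(x_k)|^2 .$$
Summing over $k$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:peetre}
Every $f\in H^1(\R)$ satisfies $v_2(f)^2\le12\|f\|\|f'\|$.
\end{lemma}
\begin{proof}
For $J=[x,y]$ we have the two bounds
$$|f(y)-f(x)|^2\le|J|\|f'\|_J^2,\qquad|f(y)-f(x)|^2\le4\sup_J|f|^2\le\frac{4\|f\|_J^2}{|J|}+8\|f\|_J\|f'\|_J .$$
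Use the first if $|J|\|f'\|_J\le\|f\|_J$, and the second otherwise. In both cases $|f(y)-f(x)|^2\le12\|f\|_J\|f'\|_J$. Now sum over the intervals and apply the Cauchy--Schwarz inequality.
\end{proof}

Writing $\Delta$ as a sum over coordinates would lose a power of $d$. We average over Gaussian directions instead.

\begin{proposition}\label{prop:besov}
For all $d\in\N$, $t>0$ and $\psi\in H^2(\R^d)$,
$$\cN_t(\psi)\le72\,t^{-1/4}\sum_{j\in\mathbb Z}2^{5j/2}\|\psi_j\| .$$
\end{proposition}
\begin{proof}
By \eqref{eq:lip} we may assume that only finitely many $\psi_j$ are nonzero. Each of them is smooth, and its derivatives are square integrable and vanish at infinity.

Let $g$ be a standard Gaussian vector in $\R^d$ and $\partial_g:=g\cdot\nabla$, so that $\Delta\psi=\E_g\partial_g^2\psi$. For $b\ge0$ the map $z\mapsto(|z|-b)_+^2$ is convex on $\C$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
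\cN_t(\psi)^2\le\E_g\int_{\R^d}(|\partial_g^2\psi|-t|\psi|)_+^2 .
\end{equation}
Write points of $\R^d$ as $y+sg$ with $y\in g^\perp$ and $s\in\R$, so that Lebesgue measure becomes $|g|\,dy\,ds$. Put $u(s):=\psi(y+sg)$ and $u_j(s):=\psi_j(y+sg)$. Lemma \ref{lem:stopping}, the triangle inequality for $v_2$ and Lemma \ref{lem:peetre} show that for almost every $(g,y)$
$$\Big(\int_\R(|u''|-t|u|)_+^2\,ds\Big)^{1/2}\le\sqrt{756}\;t^{-1/4}\sum_j\|u_j''\|^{1/2}\|u_j'''\|^{1/2}.$$
Take the $L^2$ norm of both sides with respect to $\E_g\int_{g^\perp}|g|\,dy$. By \eqref{eq:jensen} and the inequalities of Minkowski and Cauchy--Schwarz,
$$\cN_t(\psi)\le\sqrt{756}\;t^{-1/4}\sum_j\big(\E_g\|\partial_g^2\psi_j\|^2\big)^{1/4}\big(\E_g\|\partial_g^3\psi_j\|^2\big)^{1/4}.$$
In every dimension, $\E_g(g\cdot\xi)^4=3|\xi|^4$ and $\E_g(g\cdot\xi)^6=15|\xi|^6$. By Plancherel's theorem the $j$-th summand is at most $45^{1/4}2^{5j/2}\|\psi_j\|$. Finally, $\sqrt{756}\cdot45^{1/4}<72$.
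\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $\{|\Delta\psi|>t|\psi|\}$ we have $\frac t2|\psi|\le|\Delta\psi|-\frac t2|\psi|$. The left-hand side of (ii) is thus at most $4t^{-2}\cN_{t/2}(\psi)^2$, and (ii) follows from Proposition \ref{prop:besov}.

For (i), put $s:=q-2$ and $\varepsilon:=5/2-q$. For $a\ge0$ and $b>0$,
$$a^qb^{2-q}=\frac{q(q-1)}2\int_0^\infty(a-tb)_+^2\,st^{s-1}\,dt .$$
Since $\cN_t(\psi)$ is nonincreasing in $t$, it follows that
\begin{equation}\label{eq:layer}
\int|\Delta\psi|^q|\psi|^{2-q}\le2\sum_{k\in\mathbb Z}w_k\,\cN_{4^k}(\psi)^2,\qquad w_k:=4^{s(k+1)}-4^{sk}\le4^{sk}.
\end{equation}
Let $\psi_{>k}:=\sum_{j>k}\psi_j$ and note that $4^k\|\psi_{>k}\|\le\|\Delta\psi_{>k}\|$. Applying Proposition \ref{prop:besov} to $\psi-\psi_{>k}$ and using \eqref{eq:lip}, we get
\begin{equation}\label{eq:split}
\cN_{4^k}(\psi)\le72\cdot2^{-k/2}\sum_{j\le k}2^{5j/2}\|\psi_j\|+2\|\Delta\psi_{>k}\| .
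\end{equation}
For the high frequencies, $\sum_{k:\,2^k<|\xi|}w_k\le4^s|\xi|^{2s}$ by telescoping. Hence
$$\sum_kw_k\|\Delta\psi_{>k}\|^2\le2\|T^{q/2}\psi\|^2 .$$
For the low frequencies, Young's convolution inequality on $\mathbb Z$ gives
$$\sum_k4^{sk}2^{-k}\Big(\sum_{j\le k}2^{5j/2}\|\psi_j\|\Big)^2=\sum_k\Big(\sum_{j\le k}2^{-\varepsilon(k-j)}2^{qj}\|\psi_j\|\Big)^2\le\frac{4^q\,\|T^{q/2}\psi\|^2}{(1-2^{-\varepsilon})^2}.$$
Inserting \eqref{eq:split} and these two bounds into \eqref{eq:layer} proves (i).
\end{proof}

We turn to the Coulomb potential. We use Hardy's inequality \cite{herbst} in $\R^3$,
\begin{equation}\label{eq:hardy}
\big\||y|^{-a}f\big\|\le C_a\|T^{a/2}f\|,\qquad0\le a<3/2,
\end{equation}
which holds with constant $2$ for $a=1$. After a rigid motion of $\R^{3N}$, each term of $\cV$ has the form $c|y|^{-1}$, where $y$ denotes the first three coordinates. The numbers $|c|$ add up to at most $\zeta$. In particular,
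\begin{equation}\label{eq:V}
\|\cV f\|\le2\zeta\|\nabla f\| .
\end{equation}
We need the same estimate with $s<1/2$ derivatives on both sides. This happens to be exactly the range of $s=q-2$.

\begin{lemma}\label{lem:multiplier}
Let $0<s<1/2$, $\Lambda>0$ and $T_\Lambda:=T+\Lambda$. There is a constant $c_s\ge2$, depending only on $s$, such that for all $f\in H^{1+s}(\R^{3N})$
$$\|T_\Lambda^{s/2}\cV f\|\le c_s\,\zeta\,\|T_\Lambda^{(1+s)/2}f\| .$$
\end{lemma}
\begin{proof}
For functions on $\R^3$, Lemma \ref{lem:weighted} with $\rho(y)=|y|$ and \eqref{eq:hardy} give
$$\big\|T^{s/2}(f/|y|)\big\|^2\le C_s\int\big(|y|^{-2-2s}|f|^2+|y|^{-2s}|\nabla f|^2\big)\le C_s\|T^{(1+s)/2}f\|^2 .$$
On $\R^{3N}$ write $T_\Lambda=T_y+S$ with $T_y:=-\Delta_y$. The operator $S\ge0$ commutes with $T_y$ and with $|y|^{-1}$, and $T_\Lambda^s\le T_y^s+S^s$. Therefore
$$\big\|T_\Lambda^{s/2}(f/|y|)\big\|^2\le C_s\|T_y^{(1+s)/2}f\|^2+4\|T_y^{1/2}S^{s/2}f\|^2\le C_s\|T_\Lambda^{(1+s)/2}f\|^2 .$$
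Summing over the terms of $\cV$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coulomb}]
Let $\tau:=\langle T^q\rangle^{1/q}$. Theorem \ref{thm:main} gives $\|(\Delta\psi/\psi)(X)\|_q\le C_q\tau$. By \eqref{eq:hardy} with $a=q/2$ and the Cauchy--Schwarz inequality,
$$\|\cV(X)\|_q\le C_q\zeta\|T^{q/4}\psi\|^{2/q}\le C_q\zeta\tau^{1/2}\le C_q(\tau+\zeta^2).$$
This proves the first claim.

For the second, assume $\langle|\cH|^q\rangle<\infty$, and let $s:=q-2$ and $\Lambda:=4c_s^2\zeta^2$. By \eqref{eq:V}, $|\langle\cV f,f\rangle|\le\frac12\|T_\Lambda^{1/2}f\|^2$. Thus $T_\Lambda\le2(\cH+\Lambda)$ as forms on their common form domain $H^1$. By the L\"owner--Heinz theorem \cite{heinz}, this inequality persists for the $s$-th powers. Hence $f:=(\cH+\Lambda)\psi$ lies in $H^s$ and
$$\|T_\Lambda^{s/2}f\|\le2^{s/2}\|(\cH+\Lambda)^{q/2}\psi\| .$$
By \eqref{eq:V} and Lemma \ref{lem:multiplier}, the operator $\cV T_\Lambda^{-1}$ has norm at most $1/2$ on $L^2$, and also on $H^s$ equipped with the norm $\|T_\Lambda^{s/2}\cdot\|$. The Neumann series for $T_\Lambda\psi=(1+\cV T_\Lambda^{-1})^{-1}f$ therefore converges in $H^s$, and $\|T_\Lambda^{q/2}\psi\|\le2\|T_\Lambda^{s/2}f\|$. We conclude that
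$$\tau\le C\langle(\cH+\Lambda)^q\rangle^{1/q}\le C\big(\langle|\cH|^q\rangle^{1/q}+\Lambda\big).\qedhere$$
\end{proof}

\section{Moments of the Gradient Estimator}\label{sec:grad}
\subsection{Formulation of the Main Results}
A function with a Coulomb cusp does not lie in $H^{5/2}$. We therefore measure higher derivatives with a weight that vanishes at the collisions.

\begin{setting}[Weighted Norms]\label{set:weights}
Assume Setting \ref{set:H}. Let $\rho_i(\x)$ be the minimum of $1$ and the distances from $x_i$ to the nuclei and to the other electrons. For $\nu=(i,a)\in\{1,\dots,N\}\times\{1,2,3\}$ let $\partial_\nu:=\partial/\partial x_{i,a}$. For an integer $k\ge2$ put
$$\|f\|_{k,\nu}:=\|f\|+\|\rho_i^k\partial_\nu^kf\|,\qquad[\psi]_k:=\max_\nu\|\partial_\nu^2\psi\|_{k,\nu}.$$
The derivatives are taken on $\R^{3N}\setminus\Sigma$. Whenever these norms appear, $f$ is assumed to be $C^k$ and $\psi$ to be $C^{k+2}$ on that set. Finally, let $\phi\in H^1(\R^{3N};\C^P)$ and $W:=\phi(X)/\psi(X)$.
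\end{setting}

\begin{theorem}\label{thm:grad}
Assume Setting \ref{set:weights} and let $1<p<5/4$.
\begin{itemize}
\item[(i)] We have $\|E_\psi W\|_p\le C_p\,\zeta\,(1+[\psi]_2)\,\|\phi\|_{H^1}$.
\item[(ii)] Let $L:=\E[E_\psi]$, $r:=(\cH-L)\psi$ and $\sigma:=\|r\|$. If $k\ge2$ and $B$ is an upper bound for $1$, $|L|$, $[\psi]_k$ and all $\|r\|_{k,\nu}$, then
$$\E|(E_\psi-L)W|^p\le C_{p,k}\,(\zeta B)^2\,\sigma^{2-p-\frac3{2k}}\,\|\phi\|_{H^1}^p .$$
\end{itemize}
\end{theorem}

Since $\psi\in H^2$, we have $\cH\psi=0$ almost everywhere on $\{\psi=0\}$. So $\sigma^2$ is indeed the variance of $E_\psi$. We next describe a class of ans\"atze for which all the norms above are finite.

\begin{setting}[Distance-Based Ansatz]\label{set:nets}
Assume Setting \ref{set:H}. Let $Q\subset\R^P$ be a compact box, and let $\mathbf d(\x)$ list all distances $|x_i-x_j|$ and $|x_i-R_I|$. Suppose that
$$\psi_\theta(\x)=F(\theta,\x,\mathbf d(\x)),\qquad\psi_\theta\not\equiv0\quad\text{for all }\theta\in Q,$$
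where $F$ is real-valued and smooth near the points $(\theta,\x,\mathbf d(\x))$. Suppose also that, for some $c>0$, the function $F$ and each of its partial derivatives is $O(e^{-c|\x|})$ at these points, uniformly in $\theta\in Q$. The variables $E_\theta$ and $W_\theta$ correspond to $\psi=\psi_\theta/\|\psi_\theta\|$ and $\phi=\nabla_\theta\psi_\theta/\|\psi_\theta\|$.
\end{setting}

FermiNet with isotropic envelopes \cite{pfau,spencer} has this form as long as the envelope exponents are positive on $Q$. Indeed, all derivatives of its $\tanh$ network grow at most polynomially in the inputs, and every term of each determinant contains one decaying envelope per electron. The same holds for Slater-type orbitals with positive exponents, multiplied by a Pad\'e--Jastrow factor with positive denominator coefficients.

\begin{corollary}\label{cor:nets}
Assume Setting \ref{set:nets} and let $2<q<5/2$, $1<p<5/4$ and $\varepsilon>0$. Then, uniformly in $\theta\in Q$,
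$$\E|E_\theta|^q=O(1),\qquad\E|E_\theta W_\theta|^p=O(1),\qquad\E|(E_\theta-L(\theta))W_\theta|^p=O(\sigma_\theta^{2-p-\varepsilon}).$$
\end{corollary}

\begin{proposition}[Sharpness]\label{prop:sharp}
For every molecule there are Slater determinants $\psi,\phi\in C_c^\infty(\R^{3N}\setminus\Sigma)$ and $c>0$ such that, for all large $t$,
\begin{equation}\label{eq:lower}
\P(|E_\psi|>t)\ge ct^{-5/2},\qquad\P(|E_\psi W|>t)\ge ct^{-5/4}.
\end{equation}
For an atom, \eqref{eq:lower} also occurs for a determinant $\psi$ of Slater-type orbitals, with $\phi$ its derivative with respect to an orbital coefficient. Moreover, for $2\le q'<q<5/2$ there is $\psi\in H^{q'}(\R^d)$ for which the left-hand side of \eqref{eq:intro} is infinite.
\end{proposition}

\subsection{Proof of the Main Results}
We again start on an interval. This time we count, for each dyadic size of $u''$, how many applications of Lemma \ref{lem:sublevel} are needed.

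\begin{lemma}\label{lem:local}
Let $1<p<5/4$, $k\ge2$ and $R\ge0$. Let $J$ be a compact interval of length $\ell$, let $u\in C^{k+2}(J)$, and put $f:=u''$ and $m:=\sup_J|f|+\ell^{k-1}\int_J|f^{(k)}|$. Then
$$\int_J\min\{|f|,R\}^{2-p}\Big|\frac fu\Big|^{2p-2}\le C_{p,k}\,\ell^{5-4p}\,R^{2-p-1/k}\,m^{1/k}.$$
\end{lemma}
\begin{proof}
We may assume $m,R>0$. Replacing $u$ by $u(\ell\,\cdot)/(\ell^2m)$ and $R$ by $R/m$, we may also assume $\ell=m=1$. For $a\in\{\frac12,\frac14,\dots\}$ put $S_a:=\{a<|f|\le2a\}$ and $n:=\lceil(8/a)^{1/k}\rceil$.

Cut $J$ into at most $2n$ intervals $I$ with $|I|\le1/n$ and $\int_I|f^{(k)}|\le1/n$. On each $I$, Taylor's formula gives a polynomial $\Pi$ of degree less than $k$ with $|f-\Pi|\le n^{-k}\le a/8$. The set $S_a\cap I$ is contained in $\{|\Pi|\le3a\}\cap I$, which is a union of at most $k$ intervals. On each of these, $\operatorname{Re}\Pi$ and $\operatorname{Im}\Pi$ have at most $k$ monotone pieces, so $\Pi$ has total variation at most $12ka$.

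Consequently $S_a$ is covered by at most $C_kn$ intervals on which $\Pi$ oscillates by at most $a/4$, and hence $f$ by at most $a/2$. If such an interval contains a point $x_0\in S_a$, then Lemma \ref{lem:sublevel} applies to it with $z=f(x_0)$. Thus
$$\big|\{x\in S_a:\ |f|>t|u|\}\big|\le\min\{1,\,C_ka^{-1/k}t^{-1/2}\}.$$
Since $2p-2<1/2$, integration in $t$ yields
$$\int_{S_a}|f/u|^{2p-2}\le C_{p,k}\,a^{-(4p-4)/k}\le C_{p,k}\,a^{-1/k}.$$
The integral in the lemma is therefore at most $C_{p,k}\sum_a\min\{2a,R\}^{2-p}a^{-1/k}$. As $0<1/k<2-p$, the terms decay geometrically on both sides of $a\approx R$, and the sum is at most $C_{p,k}R^{2-p-1/k}$.
\end{proof}

\begin{lemma}\label{lem:global}
Assume Setting \ref{set:weights} and let $1<p<5/4$ and $k\ge2$. For a coordinate $\nu=(i,a)$ and any function $r$ with $\|r\|_{k,\nu}<\infty$, put $f:=\partial_\nu^2\psi$ and
$$I_\nu(r):=\int_{\R^{3N}}\min\{|f|,|r|\}^{2-p}\Big|\frac f\psi\Big|^{2p-2}|\phi|^p .$$
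Then
$$I_\nu(r)\le C_{p,k}\Big(\|r\|^{1-\frac1{2k}}\|r\|_{k,\nu}^{\frac1{2k}}\Big)^{2-p-\frac1k}\,[\psi]_k^{1/k}\,(N+Z)^{p/2}\|\phi\|_{H^1}^p .$$
\end{lemma}
\begin{proof}
The set $\Sigma$ is a finite union of affine subspaces of codimension three. Hence almost every line in the direction $\nu$ misses $\Sigma$. On such a line, $\rho_i$ is positive and $1$-Lipschitz. Put $s_0:=0$ and $s_{j\pm1}:=s_j\pm\rho_i(s_j)/2$ for $\pm j\ge0$. These points have no finite limit. They divide the line into intervals $J$ whose lengths $\ell\le1$ satisfy $\ell\le\rho_i\le3\ell$ on $J$.

Let $m_J$ be as in Lemma \ref{lem:local}, and put $R_J:=\sup_J|r|$ and $\Phi_J:=\sup_J|\phi|$. By that lemma, the integral over $J$ is at most $C_{p,k}$ times
\begin{equation}\label{eq:product}
\ell^{5-4p}R_J^{2-p-\frac1k}m_J^{\frac1k}\Phi_J^p=\ell^{4-3p}\,(\ell R_J^2)^{1-\frac p2-\frac1{2k}}\,(\ell m_J^2)^{\frac1{2k}}\,(\ell^{-1}\Phi_J^2)^{\frac p2}.
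\end{equation}
Here $\ell^{4-3p}\le1$, and the other three exponents are positive with sum one. The Gagliardo--Nirenberg and Sobolev inequalities on the unit interval, rescaled to $J$, give
\begin{align*}
\ell R_J^2&\le C_k\|r\|_J^{2-1/k}\big(\|r\|_J+\|\rho_i^k\partial_\nu^kr\|_J\big)^{1/k},\\
\ell m_J^2&\le C_k\big(\|f\|_J^2+\|\rho_i^k\partial_\nu^kf\|_J^2\big),\\
\ell^{-1}\Phi_J^2&\le C\big(\|\phi/\rho_i\|_J^2+\|\partial_\nu\phi\|_J^2\big).
\end{align*}
The last constant does not depend on $P$, since the inequality can be applied to $|\phi|$.

Now sum over $J$ and integrate over the lines. The first two quantities add up to at most $C_k\|r\|^{2-1/k}\|r\|_{k,\nu}^{1/k}$ and $C_k[\psi]_k^2$, respectively. The function $\rho_i^{-2}$ is bounded by $1$ plus at most $N+Z$ inverse squared distances. So by \eqref{eq:hardy} the third quantity adds up to at most $C(N+Z)\|\phi\|_{H^1}^2$. H\"older's inequality applied to \eqref{eq:product} completes the proof.
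\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Write $f_\nu:=\partial_\nu^2\psi$. Lemma \ref{lem:global} with $k=2$ and $r=f_\nu$ gives
$$\big\|(f_\nu/\psi)(X)\,W\big\|_p^p=I_\nu(f_\nu)\le C_p[\psi]_2^{2-p}(N+Z)^{p/2}\|\phi\|_{H^1}^p .$$
By \eqref{eq:V}, we also have $\|\cV(X)W\|_p\le\|\cV\phi\|\le2\zeta\|\phi\|_{H^1}$. Since $(2-p)/p\le1$, adding the $3N+1$ contributions proves (i).

For (ii), put $D:=3N+1$. At each point, $|r|$ is at most $D$ times the largest of the numbers $|f_\nu|$ and $|(\cV-L)\psi|$. Distinguishing these cases, we find
$$\E|(E_\psi-L)W|^p=\int|r|^{2-p}\Big|\frac r\psi\Big|^{2p-2}|\phi|^p\le D^p\sum_\nu I_\nu(r)+D^{2p-2}\int|r|^{2-p}|(\cV-L)\phi|^{2p-2}|\phi|^{2-p}.$$
Let $e:=2-p-\frac3{2k}>0$. We have $\sigma\le B$ and $(1-\frac1{2k})(2-p-\frac1k)\ge e$. Lemma \ref{lem:global} thus gives
$$I_\nu(r)\le C_{p,k}B^{2-p}(\sigma/B)^e(N+Z)^{p/2}\|\phi\|_{H^1}^p .$$
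By H\"older's inequality and \eqref{eq:V}, the last integral is at most $\sigma^{2-p}(2\zeta+B)^{2p-2}\|\phi\|_{H^1}^p$, and $\sigma^{2-p}\le B\sigma^e$. As $p<5/4$, both contributions are at most $C_{p,k}(\zeta B)^2\sigma^e\|\phi\|_{H^1}^p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nets}]
Let $\rho:=\min_i\rho_i$. A derivative of order $j\ge1$ of a distance $\delta$ is $O(\delta^{1-j})$, and $\partial_{(i,a)}$ annihilates the distances that do not involve $x_i$. By the chain rule, $\psi_\theta$ and $\nabla\psi_\theta$ are $O(e^{-c|\x|})$, and for all $k\ge0$ and $\nu=(i,a)$
\begin{equation}\label{eq:symbol}
|\partial_\nu^k\nabla^2\psi_\theta|+|\partial_\nu^k(\cV\psi_\theta)|+|\partial_\nu^k\psi_\theta|=O\big(\rho_i^{-k}\rho^{-1}e^{-c|\x|}\big)\quad\text{on }\R^{3N}\setminus\Sigma .
\end{equation}
These bounds are uniform on $Q$ and also hold for all $\theta$-derivatives of $\psi_\theta$. The function $\rho^{-b}e^{-c|\x|}$ is square integrable for $b<3/2$. Since almost every coordinate line misses $\Sigma$, the classical derivatives up to order two are weak derivatives on $\R^{3N}$.

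It follows that $\theta\mapsto\psi_\theta$ is smooth from $Q$ to $H^2$. In particular, $\|\psi_\theta\|$ is bounded below on $Q$. By \eqref{eq:symbol}, all quantities on the right-hand sides of Theorem \ref{thm:grad} are bounded on $Q$, for every $k$. This gives the second and third claims.

Finally, \eqref{eq:symbol} gives $\nabla^2\psi_\theta=O(\rho^{-1}e^{-c|\x|})$ and $\nabla^3\psi_\theta=O(\rho^{-2}e^{-c|\x|})$. By Lemma \ref{lem:weighted}, $\nabla^2\psi_\theta$ is bounded in $H^s$ for every $s<1/2$. So $\psi_\theta$ is bounded in $H^q$, and the first claim follows from Theorem \ref{thm:coulomb}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
As in \cite{GN}, we use a double zero. Suppose that $\psi=bw^2$ near a point $\x^*\notin\Sigma$, where $b$ and $w$ are smooth and real, $w(\x^*)=0$, and none of $b$, $\nabla w$, $\phi$ vanishes at $\x^*$. Then $\cH\psi=-2b|\nabla w|^2\ne0$ at $\x^*$. Near that point $|E_\psi|\asymp w^{-2}$ and $|E_\psi W|\asymp w^{-4}$, and the slab $\{|w|<h\}$ has probability $\asymp h^5$. This gives \eqref{eq:lower}.

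For the first example, take real orbitals in $C_c^\infty(\R^3)$ whose supports are disjoint and avoid the nuclei. Let the first one equal $(y_1-y_1^*)^2$ near a point $y^*$. To obtain $\phi$, replace this orbital by a small bump around $y^*$.

For an atom at the origin, take the orbitals $h_j(y):=(|y|-1)^2|y|^{j-1}e^{-|y|}$, $j=1,\dots,N$. Their determinant is
$$\prod_i(|x_i|-1)^2e^{-|x_i|}\prod_{i<j}(|x_j|-|x_i|).$$
Choose $|x_i^*|=i$ and $w:=|x_1|-1$. The derivative with respect to the coefficient of $e^{-|y|}$ in $h_1$ takes the value $e^{-1}\det(h_j(x_i^*))_{i,j\ge2}\ne0$ at $\x^*$.

For the last claim, let $\chi_k$ be disjointly supported translates of $2^{kd/2}\chi(2^k\cdot)$, where $0\ne\chi\in C_c^\infty(\R^d)$. The series $\sum_{k\ge1}2^{-qk}\chi_k$ converges in $H^{q'}$, and each of its terms contributes the same positive amount to the left-hand side of \eqref{eq:intro}.
\end{proof}

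\section{Error Bars and Optimization without Clipping}\label{sec:opt}
We now apply the moment bounds to empirical averages.

\begin{setting}[Batches]\label{set:batch}
A \emph{batch of effective size} $n\ge1$ is a finite family of configurations, each distributed as $X$, such that the batch average $\bar Y$ of every square integrable observable $Y$ satisfies $\operatorname{Var}\bar Y\le\operatorname{Var}(Y)/n$. Examples are $n$ independent samples, or $\lceil2n/\gamma\rceil$ steps of a stationary reversible Markov chain with spectral gap $\gamma$.
\end{setting}

Let $Y$ be a vector-valued observable with $\|Y\|_p\le U$ for some $1<p\le2$, and let $t>0$. Splitting $Y$ according to whether $|Y|\le t$, and centering both parts, gives
\begin{equation}\label{eq:trunc}
\bar Y-\E Y=Y'+Y'',\qquad\E|Y'|^2\le U^pt^{2-p}/n,\qquad\E|Y''|\le2U^pt^{1-p}.
\end{equation}
The choice $t=Un^{1/p}$ yields
\begin{equation}\label{eq:mean}
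\E|\bar Y-\E Y|\le3Un^{1/p-1}.
\end{equation}

\subsection{Error Bars}
\begin{corollary}\label{cor:bars}
Assume Setting \ref{set:H} and let $2<q<5/2$. Suppose that $E_\psi$ has mean $L$ and variance $\sigma^2>0$. Let $\bar E$ and $\hat\sigma^2$ be the empirical mean and variance of $n\ge2$ independent copies of $E_\psi$. Then, with $\Phi$ the standard normal distribution function,
$$\sup_{x\in\R}\Big|\P\Big(\frac{\bar E-L}{\hat\sigma/\sqrt n}<x\Big)-\Phi(x)\Big|\le C_q\Big(\frac{K_q(\psi)}\sigma\Big)^qn^{1-q/2},\qquad\E|\hat\sigma^2-\sigma^2|\le C_qK_q(\psi)^2\,n^{2/q-1}.$$
\end{corollary}
\begin{proof}
Put $Y:=(E_\psi-L)/\sigma$. The theorem of Bentkus and G\"otze \cite{bentkus} states that the supremum is at most $C\,\E\min\{Y^2,|Y|^3/\sqrt n\}$, where the quotient is set to zero if $\hat\sigma=0$. This is at most $Cn^{1-q/2}\E|Y|^q$, and Theorem \ref{thm:coulomb} gives the first bound. For the second, apply \eqref{eq:mean} to $(E_\psi-L)^2$ with $p=q/2$, and use $\E(\bar E-L)^2=\sigma^2/n$.
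\end{proof}

\subsection{High Probability Convergence}
\begin{setting}[Preconditioned VMC]\label{set:opt}
Let $\R^P\ni\theta\mapsto\psi_\theta\in H^2\setminus\{0\}$ be a real-valued, continuously differentiable model. Conditionally on the past $\mathcal F_m$, step $m$ draws a batch of effective size $n$ for $\psi_{\theta_m}$ and sets
$$G_m:=2\big(\overline{EW}-\bar E\,\bar W\big),\qquad\theta_{m+1}:=\theta_m-\tau_mA_mG_m .$$
The symmetric matrix $A_m$ may depend on the current batch. We require $0\preceq A_m\preceq I$ and $\E[A_m\mid\mathcal F_m]\succeq\kappa I$ for some $\kappa>0$. We write $|v|_m^2:=v\cdot A_mv$.
\end{setting}

The following conditions are those of \cite[Assumptions 4.2]{GN}.

\begin{assumptions}\label{ass}
There are $p\in(1,2]$ and $\omega,u,\beta>0$ such that $\nabla L$ is $\beta$-Lipschitz and, for all $\theta$, we have $\|E_\theta\|_2\le\omega$, $\|W_\theta\|_2\le\omega$ and $\|E_\theta W_\theta\|_p\le u$. We put $U:=u+3\omega^2+\sqrt{8\beta\omega}$.
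\end{assumptions}

Plain gradient descent has $A_m=I$ and $\kappa=1$. Stochastic reconfiguration with damping $\lambda>0$ has $A_m=\lambda(\lambda I+\hat S_m)^{-1}$, where $\hat S_m$ is the empirical covariance matrix of $W$. Since $\hat S_m\preceq\overline{|W|^2}\,I$, Jensen's inequality gives $\kappa=\lambda/(\lambda+\omega^2)$.

\begin{theorem}\label{thm:opt}
Assume Setting \ref{set:opt} and Assumptions \ref{ass}. Let $M\in\N$, $\delta\in(0,1)$ and $l:=\log(2/\delta)$.
\begin{itemize}
\item[(i)] With the constant step size $\tau_m=1/\beta$, with probability at least $1-\delta$,
$$\frac1M\sum_{m=1}^M|\nabla L(\theta_m)|^2\le\frac{U^2}\kappa\Big(\frac{1+4l}M+\frac{72}{n^{p-1}}\Big).$$
\item[(ii)] With the norm constraint $\tau_m=\min\{1/\beta,\,h/|G_m|_m\}$, where $h:=U/(\beta\sqrt M)$, with probability at least $1-\delta$,
$$\frac1M\sum_{m=1}^M|\nabla L(\theta_m)|\le\frac U\kappa\Big(\frac2{\sqrt M}+\frac{6l}M+\frac{56}{n^{(p-1)/p}}\Big).$$
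\end{itemize}
\end{theorem}

\begin{remark}
The estimator $G_m$ has only polynomial tails, yet the bounds are logarithmic in $1/\delta$. The reason is that Assumptions \ref{ass} force $|L|\le\omega$, so a single outlier can undo only a bounded amount of progress. For general smooth objectives, plain SGD has no such guarantee \cite{fhl}. To find one point with $|\nabla L|\le\varepsilon$, part (ii) needs the same power of $1/\varepsilon$ in samples as the per-sample clipping method of \cite{GN}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Put $g_m:=\nabla L(\theta_m)$, $\eta_m:=G_m-g_m$ and $y_m:=\min\{|\eta_m|,U\}$. Let $e$ and $w$ be the centered versions of $E_{\theta_m}$ and $W_{\theta_m}$. Conditionally on $\mathcal F_m$,
$$\eta_m=2\big(\overline{ew}-\E[ew]\big)-2\bar e\bar w,\qquad\|ew\|_p\le u+3\omega^2\le U,\qquad\E|2\bar e\bar w|\le2\omega^2/n\le U/n .$$
Apply \eqref{eq:trunc} to $Y=ew$ with $t=Un$, and note that $y_m^2\le2|2Y'|^2+2U|2Y''-2\bar e\bar w|$. Together with \eqref{eq:mean} this gives
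\begin{equation}\label{eq:noise}
\E[y_m^2\mid\mathcal F_m]\le18U^2n^{1-p},\qquad\E[y_m\mid\mathcal F_m]\le7Un^{1/p-1}.
\end{equation}
Let $d_m:=L(\theta_{m+1})-L(\theta_m)$. Since $|L|\le\omega$, we have $d_m\le2\omega$ and $\sum_md_m\ge-2\omega$. Smoothness gives $|g_m|^2\le2\beta(L(\theta_m)-\inf L)\le4\beta\omega\le U^2/2$.

(i) By smoothness and $A_m^2\preceq A_m$,
$$2\beta d_m\le-2g_m\cdot A_mG_m+|G_m|_m^2=|\eta_m|_m^2-|g_m|_m^2 .$$
We also have $2\beta d_m+|g_m|_m^2\le8\beta\omega\le U^2$. Hence $2\beta d_m+|g_m|_m^2\le y_m^2$, and summation gives $\sum_m|g_m|_m^2\le U^2/2+\sum_my_m^2$. Now apply Lemma \ref{lem:chernoff} to $|g_m|_m^2/U^2$ and to $y_m^2/U^2$. By \eqref{eq:noise}, with probability at least $1-\delta$,
$$\kappa\sum_m|g_m|^2\le2\sum_m|g_m|_m^2+2U^2l,\qquad\sum_my_m^2\le36U^2Mn^{1-p}+U^2l .$$
Combining the last three inequalities proves (i).

(ii) Each step has length at most $h$, and
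$$\tau_m|G_m|_m^2=\min\{|G_m|_m^2/\beta,\;h|G_m|_m\}\ge h|G_m|_m-\beta h^2/4 .$$
Therefore
$$d_m\le-\tau_m|G_m|_m^2+h|\eta_m|+\tfrac12\beta h^2\le-h|g_m|_m+2h|\eta_m|+\tfrac34\beta h^2 .$$
Since also $d_m\le h|g_m|+\frac12\beta h^2$ and $|g_m|\le U$, we may replace $|\eta_m|$ by $y_m$ on the right. Summing and inserting the value of $h$ gives $\sum_m|g_m|_m\le U\sqrt M+2\sum_my_m$. From $|g_m|_m|g_m|\ge|g_m|_m^2$ we get $\E[|g_m|_m\mid\mathcal F_m]\ge\kappa|g_m|$. By Lemma \ref{lem:chernoff} and \eqref{eq:noise}, with probability at least $1-\delta$,
$$\kappa\sum_m|g_m|\le2\sum_m|g_m|_m+2Ul,\qquad\sum_my_m\le14UMn^{1/p-1}+Ul .$$
This proves (ii).
\end{proof}

It remains to verify the assumptions. Following \cite{GN}, we remove the constraint $\theta\in Q$ by a smooth change of parameters.

\begin{corollary}\label{cor:opt}
Compose an ansatz from Setting \ref{set:nets} with a smooth periodic map from $\R^P$ onto $Q$, and denote the resulting model again by $\psi_\theta$. Then
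$$B:=1+\sup_\theta\frac{[\psi_\theta]_2+\|\nabla_\theta\psi_\theta\|_{H^1}+\|\nabla_\theta^2\psi_\theta\|}{\|\psi_\theta\|}$$
is finite, and Assumptions \ref{ass} hold for every $1<p<5/4$ with $\omega\le C\zeta^2B$ and $U\le C_p\zeta^4B^2$. In particular, with probability $1-\delta$, unclipped stochastic reconfiguration visits a point with $|\nabla L|\le\varepsilon$ after a number of independent samples that is polynomial in $N$, $Z$, $B$, $1/\lambda$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{corollary}
\begin{proof}
The finiteness of $B$ was shown in the proof of Corollary \ref{cor:nets}. Fix $\theta$ and rescale the model by a constant so that $\psi:=\psi_\theta$ has norm one. Then $\|\Delta\psi\|\le3NB$, so \eqref{eq:V} allows $\omega=C\zeta^2B$. Theorem \ref{thm:grad}(i) allows $u=C_p\zeta B^2$.

Let primes denote derivatives along a unit vector in $\R^P$. Differentiating $L\|\psi\|^2=\langle\cH\psi,\psi\rangle$ twice gives $L'=2\langle(\cH-L)\psi,\psi'\rangle$ and
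$$L''=2\langle(\cH-L)\psi,\psi''\rangle+2\langle(\cH-L)\psi',\psi'\rangle-4L'\langle\psi,\psi'\rangle .$$
By \eqref{eq:V}, $|L''|\le2\omega B+2(1+2\zeta+\omega)B^2+8\omega B^2$. We may thus take $\beta=C\zeta^2B^3$, which gives the bound on $U$. The last claim follows from Theorem \ref{thm:opt}(i).
\end{proof}

\section{Conclusion}
The nodes of a wave function make the VMC estimators heavy-tailed, but they cannot make them arbitrarily bad. Below the orders $5/2$ for the local energy and $5/4$ for the gradient, the moments are bounded by Sobolev norms alone. The constant is dimension-free for the kinetic energy and polynomial in the system size otherwise. At these orders no amount of smoothness suffices. The bounds hold for neural wave functions with cusps on the whole space, and they give finite-sample guarantees for the standard estimators.

\begin{thebibliography}{99}\small
\bibitem{abrahamsen} N. Abrahamsen, Z. Ding, G. Goldshlager and L. Lin. Convergence of variational Monte Carlo simulation and scale-invariant pre-training. \emph{J. Comput. Phys.} 513 (2024), 113140.
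\bibitem{bentkus} V. Bentkus and F. G\"otze. The Berry--Esseen bound for Student's statistic. \emph{Ann. Probab.} 24 (1996), 491--503.
\bibitem{bourdaud} G. Bourdaud, M. Lanza de Cristoforis and W. Sickel. Superposition operators and functions of bounded $p$-variation. \emph{Rev. Mat. Iberoam.} 22 (2006), 455--487.
\bibitem{bressanini} D. Bressanini. The forgotten history of wave function variance optimization and its relevance for neural-network VMC. arXiv:2609.08453.
\bibitem{ccw} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12 (1999), 981--1015.
\bibitem{fhl} I. Fatkhullin, F. H\"ubler and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860.
\bibitem{ghisi} M. Ghisi and M. Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 12 (2013).
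\bibitem{GN} P. Grohs and D. Nobile. Is variational Monte Carlo robust? Sharp moment thresholds and heavy-tailed stochastic optimization. arXiv:2606.26009.
\bibitem{heinz} E. Heinz. Beitr\"age zur St\"orungstheorie der Spektralzerlegung. \emph{Math. Ann.} 123 (1951), 415--438.
\bibitem{herbst} I. W. Herbst. Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$. \emph{Comm. Math. Phys.} 53 (1977), 285--294.
\bibitem{hfh} F. H\"ubler, I. Fatkhullin and N. He. From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849.
\bibitem{linteau} D. Linteau, S. Moroni, G. Carleo and M. Holzmann. Variance reduction for forces and pressure in variational Monte Carlo. arXiv:2603.14521.
\bibitem{lionsvillani} P.-L. Lions and C. Villani. R\'egularit\'e optimale de racines carr\'ees. \emph{C. R. Acad. Sci. Paris S\'er. I} 321 (1995).
\bibitem{mironescu} P. Mironescu. Superposition with subunitary powers in Sobolev spaces. \emph{C. R. Math.} 353 (2015).
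\bibitem{peetre} J. Peetre. \emph{New Thoughts on Besov Spaces}. Duke University, 1976.
\bibitem{pfau} D. Pfau, J. S. Spencer, A. G. D. G. Matthews and W. M. C. Foulkes. Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks. \emph{Phys. Rev. Research} 2 (2020), 033429.
\bibitem{sorella} S. Sorella. Green function Monte Carlo with stochastic reconfiguration. \emph{Phys. Rev. Lett.} 80 (1998), 4558.
\bibitem{spencer} J. S. Spencer, D. Pfau, A. Botev and W. M. C. Foulkes. Better, faster fermionic neural networks. arXiv:2011.07125.
\bibitem{trail} J. R. Trail. Heavy-tailed random error in quantum Monte Carlo. \emph{Phys. Rev. E} 77 (2008), 016703.
\bibitem{wan} Z.-Q. Wan, R. Wiersema and S. Zhang. Removing nodal and support-mismatch pathologies in variational Monte Carlo via blurred sampling. arXiv:2603.18148.
\bibitem{wangliu} Y. Wang and X. Liu. Momentum stability and adaptive control in stochastic reconfiguration. arXiv:2604.18357.
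\end{thebibliography}

\appendix
\section{Additional Technical Results}
The following two facts are standard. We include their short proofs.

\begin{lemma}\label{lem:weighted}
Let $0<s<1$, and let $\rho:\R^d\to[0,\infty)$ be $1$-Lipschitz and positive almost everywhere. Every $F\in L^2(\R^d)\cap H^1_{\mathrm{loc}}(\{\rho>0\})$ satisfies
$$\|T^{s/2}F\|^2\le C_s\int\big(\rho^{-2s}|F|^2+\rho^{2-2s}|\nabla F|^2\big).$$
\end{lemma}
\begin{proof}
For $h>0$ let $\chi_h:=\min\{1,(\rho/h-1)_+\}$. Then
\begin{align*}
\int\min\{1,h^2|\xi|^2\}|\hat F|^2&\le2\|(1-\chi_h)F\|^2+2h^2\|\nabla(\chi_hF)\|^2\\
&\le6\int_{\{\rho<2h\}}|F|^2+4h^2\int_{\{\rho>h\}}|\nabla F|^2 .
\end{align*}
Integrate both sides against $h^{-1-2s}\,dh$ over $(0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $(\mathcal F_m)$ be a filtration, let $Y_m\in[0,1]$ be $\mathcal F_{m+1}$-measurable, and put $\mu_m:=\E[Y_m\mid\mathcal F_m]$. For $l>0$, each of the inequalities
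$$\sum_{m=1}^MY_m\le2\sum_{m=1}^M\mu_m+l,\qquad\sum_{m=1}^M\mu_m\le2\sum_{m=1}^MY_m+2l$$
holds with probability at least $1-e^{-l}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_m(Y_m-2\mu_m)$ and $\exp\sum_m(\mu_m/2-Y_m)$ have expectation at most one, and Markov's inequality applies.
\end{proof}

\end{document}
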